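\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}

\title{The Minimax Regret of Transfer Reinforcement Learning\\ in Low-rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner draws $N$ samples from simulators of several low-rank MDPs and then plays $K$ episodes in a target MDP whose latent features lie in the span of theirs. We determine the minimax target regret for every $N$, $K$, number of states $S$, number of actions $A$, and transfer-ability coefficient $\alpha$. The bounds match up to logarithms and polynomial factors in the rank, the horizon, and the number of sources, and they need no incoherence assumption. With $\rho=N/(\alpha^2K)$, the regret is $\min\{K,\sqrt{K\Psi}\}$, where $\Psi$ passes through five regimes as $\rho$ grows: $SA$, $SA/\rho$, $S^{3/4}A/\sqrt\rho$, $S^{3/2}A/\rho$, and $1$. Thus transfer begins to help at $\alpha^2K$ source samples and matches known features at $\alpha^2S^{3/2}AK$. In the second and third regimes, the optimal rate comes from learning a representation that is wrong on a few unknown state-action pairs and correcting it online. We also find the minimax regret for incoherent sources, and show that the cost of transfer at Tucker rank $(d,d,d)$ is quadratic in $\alpha$, where a quartic dependence had been conjectured.
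\end{abstract}

\section{Introduction}

An agent that plays $K$ episodes in an unstructured Markov decision process (MDP) with $S$ states and $A$ actions suffers regret of order $\sqrt{SAK}$ \cite{jin18}. This is prohibitive when either space is large. In a low-rank MDP, that is, one whose transition kernel has Tucker rank $(d,S,A)$, the dynamics depend on the state-action pair only through a $d$-dimensional feature. If the features are known, the regret does not depend on $S$ or $A$ \cite{jin20}. They rarely are, and a natural remedy is to learn them on related source tasks for which simulators exist.

Agarwal et al.\ \cite{agarwal} and Sam, Chen, and Yu \cite{scy} studied this approach. Both learn a representation from the sources, freeze it, and run a linear MDP algorithm on the target. Both use a number of source samples that grows linearly with $K$. The lower bound of \cite{scy} is quadratic in a coefficient that measures the difficulty of transfer, but it does not involve $K$, $S$, or $A$. This leaves the basic question open: \emph{given $N$ source samples, what is the smallest achievable target regret?}

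\paragraph{Our Contributions:}
We answer this question for low-rank MDPs. Let $\alpha$ be the transfer-ability coefficient of Definition~\ref{def:alpha}, a basis-free variant of the coefficient $\alpha_0$ of \cite{scy}. Let $\rho=N/(\alpha^2K)$ and
\begin{equation}\label{eq:psi}
\Psi(\rho)=\begin{cases}
SA, & \rho\le1,\\
SA/\rho, & 1\le\rho\le S^{1/2},\\
S^{3/4}A/\sqrt\rho, & S^{1/2}\le\rho\le S^{3/2},\\
S^{3/2}A/\rho, & S^{3/2}\le\rho\le S^{3/2}A,\\
1, & \rho\ge S^{3/2}A.
\end{cases}
\end{equation}
Theorems~\ref{thm:lb} and~\ref{thm:main} show that the minimax regret is $\min\{K,\sqrt{K\Psi(\rho)}\}$, up to logarithms and polynomial factors in the rank, the horizon, and the number of sources. Three points stand out.

\begin{itemize}
\item Source budgets linear in $K$ are unavoidable. Below $\alpha^2K$ samples, transfer does not improve the minimax rate.
\item Learning a transferable representation is harder than solving the sources. Accuracy $\eta$ on every pair costs $S^{3/2}A/\eta^2$ samples, while an $\eta$-optimal source policy costs $SA/\eta^2$.
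\item Combining source and target data gives a polynomial gain. At $\rho=\sqrt S$, ignoring the sources and freezing a uniformly accurate representation both give the bound $\sqrt{SAK}$. The optimal regret is smaller by a factor $S^{1/4}$.
\end{itemize}

For incoherent sources, the curve reduces to $1+SA/(1+\rho)$ (Theorem~\ref{thm:inc}). For Tucker rank $(d,d,d)$, \cite{scy} conjectured that $\alpha_0^4$ source samples are needed and posed the lower bound as an open problem. Theorem~\ref{thm:ddd} shows that a quadratic dependence suffices. Table~\ref{tab} compares the results at the point where transfer matches known features.

\begin{table}[t]
\centering
\begin{tabular}{llllc}
\toprule
& Tucker rank & Sources & Sufficient & Necessary\\
\midrule
Theorems \ref{thm:lb}, \ref{thm:main} & $(d,S,A)$ & arbitrary & $\alpha^2S^{3/2}AK$ & $\alpha^2S^{3/2}AK$\\
Theorem \ref{thm:inc} & $(d,S,A)$ & incoherent & $\alpha^2SAK$ & $\alpha^2SAK$\\
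Theorem \ref{thm:ddd} & $(d,d,d)$ & arbitrary & $\alpha^2S^{3/2}AK$ & same, for large $A$\\
\midrule
\cite{scy} & $(d,S,A)$ & incoherent, well conditioned & $\alpha_0^2SAK/p_{\max}^2$ & $\alpha_0^2$\\
\cite{scy} & $(d,d,d)$ & incoherent, well conditioned & $\alpha_0^4(S+A)K$ & --\\
\bottomrule
\end{tabular}
\caption{Source samples for target regret of order $\sqrt K$. Logarithms and factors in the rank, horizon, number of sources, incoherence, and condition number are omitted. Under the assumptions of \cite{scy}, $\alpha$ is at most of order $\alpha_0$, and the largest source transition probability $p_{\max}$ is of order $1/S$ (Appendix~\ref{app:rel}).}
\label{tab}
\end{table}

\section{Related Work}

\textbf{RL in Low-rank MDPs:}
Known features are treated in \cite{jin20,he}. Unknown features in a single task are treated in \cite{flambe,uehara}, with near-optimal PAC bounds in \cite{pac26}. Our target phase uses existing tools: global optimism \cite{golf}, the coverability argument of \cite{xie}, and a variant of the disagreement-based regression of Amortila, Cao, and Krishnamurthy \cite{ack}, which prevents misspecification from being amplified.

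\textbf{Transfer RL:}
The closest works are \cite{scy,agarwal}; see also \cite{cheng,lu}. We use the model of \cite{scy}, in which only the features of the tasks are related. The condition of \cite{agarwal} also ties the states that the target visits to those that the sources visit, so our lower bound does not apply under it. Other recent work studies shifted dynamics without a shared representation \cite{wu26}. In supervised transfer, Hanneke and Kpotufe \cite{hk} obtain a minimax rate equal to the better of a source-only and a target-only rate, while \cite{chua} exhibits benefits of fine-tuning. We know of no earlier matching bounds on the source--target trade-off in low-rank MDPs.

\textbf{Matrix Estimation and Distribution Testing:}
Entrywise estimation in low-rank RL relies on incoherence or spikiness together with a condition number \cite{lrevi,sjp}. Our source phase instead grows a set of anchors by testing rows against the current span, as in adaptive matrix completion \cite{ks}. The test is a $\chi^2$-tolerant identity test in the style of \cite{adk}. Our lower bound hides Paninski's construction \cite{paninski} in a few rows of the kernel and combines it with the classical bandit argument \cite{auer}.

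\section{Preliminaries}

There are $M$ source MDPs and one target MDP. They share $S\ge4$ states, $A\ge2$ actions, and a horizon $H\ge3$. Let $\X$ be the set of state-action pairs. At step $h$, source $m$ has kernel $P_{m,h}$ and deterministic reward $r_{m,h}:\X\to[0,1]$, and the target has $P_h$ and $r_h$. All are unknown. Target episodes start at a fixed state $s_1$. An unknown initial distribution can be modeled by one extra step.

In the \emph{source phase}, the learner makes at most $N$ adaptive queries $(m,h,x)$. Each returns $r_{m,h}(x)$ and a draw from $P_{m,h}(\cdot|x)$. In the \emph{target phase}, it has no further source access and plays policies $\pi^1,\dots,\pi^K$ online in the target. Its regret is $\sum_{t\le K}(V_1^*(s_1)-V_1^{\pi^t}(s_1))$.

\begin{assumption}\label{asm}
For each $m$ and $h$, the vectors $(P_{m,h}(\cdot|x),r_{m,h}(x))$, $x\in\X$, span a space of dimension at most $d$, where $d\ge2$.
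\end{assumption}

It is convenient to merge rewards and transitions. The \emph{outcome} of a transition is the next state with probability $1/2$, and otherwise a Bernoulli bit whose mean is the reward. Let $q_h(x)$ be the outcome law in the target. Let $p_h(x)$ be the joint law of a uniformly random source index and the outcome in that source. Then $p_h(x)$ is a distribution on $n=M(S+2)$ points and can be sampled with one query. For each $h$, the vectors $p_h(x)$ span a space of dimension at most $D=dM$.

The notation $O^*(\cdot)$ hides factors polynomial in $d$, $M$, $H$, and $\log(SAK\alpha)$.

\section{Transfer-ability}

A representation records linear relations among state-action pairs. It transfers if relations that nearly hold in the sources also nearly hold in the target.

\begin{definition}[Transfer-ability Coefficient]\label{def:alpha}
An instance has coefficient at most $\alpha\ge1$ if, for all $h$ and all $z\in\R^{\X}$,
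\begin{equation}\label{eq:alpha}
\Big\|\sum_x z_xq_h(x)\Big\|_1\le\alpha\Big\|\sum_x z_xp_h(x)\Big\|_1 .
\end{equation}
\end{definition}

A finite $\alpha$ exists exactly when the target's latent features lie in the span of the sources' features, which is the assumption of \cite{scy}. In that case the target has rank at most $D$. The definition is a ratio of target error to source error, like task diversity in supervised learning \cite{tjj}. Unlike $\alpha_0$, it also accounts for how strongly each feature is expressed, so no separate condition number is needed.

Let $R^*(N,K)$ be the minimax expected regret over instances satisfying Assumption~\ref{asm} and \eqref{eq:alpha}. The learner knows $S,A,H,d,M,\alpha,N$, and $K$.

\subsection{Information Theoretic Lower Bound}

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ such that, for all $N\ge0$, $K\ge1$, and $\alpha\ge1$,
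\[
R^*(N,K)\ge c\min\big\{K,\sqrt{K\Psi(\rho)}\big\}.
\]
The hard instances have rank two, identical sources, and known rewards.
\end{theorem}

The main construction plants one action of advantage about $\eps$ in each of $L$ hidden states, and the target steers the learner to those states. In the sources, a planted pair shows itself only through a small perturbation of its next-state law in an unknown direction. Detecting it takes $\alpha^2\sqrt S/\eps^2$ samples at planted pairs, and a query hits such a pair with probability $L/(SA)$. So the planted actions cost either $\alpha^2S^{3/2}A/(L\eps^2)$ source samples or $LA/\eps^2$ target episodes. Balancing the two over $L$ produces the exponent $3/4$.

The case $L=1$ also limits what any frozen representation can achieve.

\begin{proposition}\label{prop:uniform}
Let $k\ge1$ and $\eps=12\zeta\sqrt{k+1}\le1/2$. Suppose a learner outputs a map $c:\X\to\R^k$ after at most $\alpha^2S^{3/2}A/(200\eps^2)$ source queries. On some instance, the probability that there are vectors $u_1,\dots,u_k$ with $\max_x\|q_2(x)-\sum_jc_j(x)u_j\|_1\le\zeta$ is at most $1/8+4(k+1)/(SA)$.
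\end{proposition}

Both results are proved in Appendix~\ref{app:lb}.

\section{Algorithm}

Since uniform accuracy is expensive, we allow exceptions.

\begin{definition}\label{def:rep}
Maps $c_h:\X\to\R^k$ with $\|c_h(x)\|_2\le1$ form a \emph{$(\zeta,L)$-representation} if, for every $h$, there are pairs $x_1,\dots,x_k$ such that
\[
\Big\|q_h(x)-\sum_jc_{h,j}(x)\,q_h(x_j)\Big\|_1\le\zeta
\]
for all but at most $L$ pairs $x$. The exceptional pairs need not be known.
\end{definition}

The source phase treats each step separately, so we drop $h$. Fitting a pair to known anchors takes about $1/\eta^2$ samples, but checking the fit takes about $\sqrt n/\eta^2$. We therefore fit every pair and check only a random subset.

For $u>0$, let $k(D,u)$ be the least positive integer $k$ with $2^k>(1+ku^2)^D$. Then $k(D,u)=O(D\log(2+Du))$.

\paragraph{Algorithm 1 (Source Phase).}
The inputs are $\eta\in(0,1]$, an integer $0\le L<SA$, and $\delta\in(0,1)$. Set
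\[
\tau=\eta/n,\qquad k_*=k(D,1/\tau),\qquad\lambda=\log(5k_*^2SAn/\delta),
\]
\[
m_1=\lceil10k_*n\lambda/\eta^2\rceil,\qquad m_2=\lceil12k_*/\eta^2\rceil,\qquad m_3=\lceil100\sqrt n/\eta^2\rceil .
\]
All samples are fresh, and each median is over $\lceil8\lambda\rceil$ independent repetitions. For $k=0,\dots,k_*-1$, with current anchors $x_1,\dots,x_k$, do the following.
\begin{enumerate}
\item \emph{Learn the anchors.} Let $\hat p_j$ be the empirical law of $m_1$ samples from $p(x_j)$. Define weights and an inner product on $\R^n$ by
\[
w=\frac1n\mathbf 1+\sum_{j\le k}\hat p_j,\qquad\langle u,v\rangle_w=\sum_\omega\frac{u(\omega)v(\omega)}{w(\omega)}.
\]
Let $(e_i)$ be a basis of $\mathrm{span}\{\hat p_j\}$ that is orthonormal for this inner product.
\item \emph{Fit every pair.} For each $x$ and $i$, let $b_i$ be the median of averages of $e_i(\omega)/w(\omega)$ over $m_2$ samples $\omega\sim p(x)$. Let $c(x)$ minimize $\|\sum_ib_ie_i-\sum_jc_j\hat p_j\|_w$ over $\|c\|_2\le1$. Set $\tilde p(x)=\sum_jc_j(x)\hat p_j$.
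\item \emph{Audit.} Draw $\lceil\lambda SA/(L+1)\rceil$ pairs independently and uniformly. For each distinct drawn pair $x$, compute the median of
\[
T=\langle\hat p'-\tilde p(x),\ \hat p''-\tilde p(x)\rangle_w,
\]
where $\hat p',\hat p''$ are independent empirical laws of $m_3$ samples from $p(x)$. If some median exceeds $100\eta^2$, make one such pair the anchor $x_{k+1}$. Otherwise return $c$ and $\tilde p$.
\end{enumerate}
If the loop ends without returning, the output is arbitrary. We pad $c$ with zeros to dimension $k_*$.

\medskip
The target phase uses linear action values that may be overwritten on $L$ pairs.

\paragraph{Algorithm 2 (Target Phase).}
The input is a $(\zeta,L)$-representation of dimension $k$. If $L=0$, run LSVI-UCB \cite{jin20} with features $c_h$ and misspecification level $2\zeta$.

If $L\ge1$, let $G_h$ be the set of multiples of $1/K$ in $[0,H-h+1]$. Form the class $\F_h$ by taking $x\mapsto c_h(x)^\top\theta$ with $\theta\in G_h^k$, clipping it to $[0,H-h+1]$, and replacing its values on at most $L$ pairs by elements of $G_h$. Let $\F_{H+1}=\{0\}$ and $V_f(s)=\max_af(s,a)$. Set
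\[
\gamma=2H\zeta+\frac{\sqrt k}{K},\qquad \ell=(k+L)\log(4SAHK),\qquad\beta=\frac{H^2}{2}\big(3\ell+\log(6HK)\big).
\]
For $f,f'\in\F_h$, let $u_{f,f'}=\mathrm{sign}(f-f')\,(|f-f'|-2\gamma)_+$.

Let $x_h^i$ be the pair visited at step $h$ of episode $i$. Call $(f_1,\dots,f_H)\in\prod_h\F_h$ \emph{consistent} at episode $t$ if, for every $h$ and every $u=u_{f_h,f'}$ with $f'\in\F_h$,
\begin{equation}\label{eq:cons}
\sum_{i<t}u(x_h^i)\big(f_h(x_h^i)-r_h(x_h^i)-V_{f_{h+1}}(s_{h+1}^i)\big)\le\sum_{i<t}\Big(\gamma|u(x_h^i)|+\tfrac14u(x_h^i)^2\Big)+\beta .
\end{equation}
In episode $t$, choose a consistent sequence that maximizes $V_{f_1}(s_1)$ and act greedily with respect to it. If there is none, act arbitrarily.

\section{Theoretical Results}

\begin{theorem}\label{thm:main}
For all $N\ge0$, $K\ge1$, and $\alpha\ge1$,
\[
R^*(N,K)=O^*\big(\min\{K,\sqrt{K\Psi(\rho)}\}\big).
\]
\end{theorem}

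The theorem follows from one guarantee for each phase.

\begin{proposition}[Source phase]\label{prop:src}
Algorithm 1 runs in polynomial time and uses
\[
O\Big(\frac{k_*^3\lambda^2}{\eta^2}\Big(SA+n+\frac{SA\sqrt n}{L+1}\Big)\Big)
\]
samples. With probability at least $1-\delta$, all but at most $L$ pairs $x$ satisfy
\[
\|p(x)-\tilde p(x)\|_1\le15\sqrt{k_*}\,\eta,\qquad\Big\|p(x)-\sum_jc_j(x)p(x_j)\Big\|_1\le16\sqrt{k_*}\,\eta .
\]
\end{proposition}

\begin{proposition}[Target phase]\label{prop:tgt}
Given a $(\zeta,L)$-representation of a target of rank at most $D$, Algorithm 2 has expected regret at most
\[
\mathrm{poly}(k,D,H,\log(SAK))\cdot\big(\sqrt{(1+LA)K}+\zeta K\big).
\]
The rank bound is not needed when $L=0$.
\end{proposition}

Together, the propositions bound the squared regret divided by $K$ by
\begin{equation}\label{eq:trade}
O^*\Big(1+LA+\frac{SA}{\rho}+\frac{S^{3/2}A}{(L+1)\rho}\Big).
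\end{equation}
Each tolerated exception adds $A$ to the cost in the target and lowers the cost of auditing in the sources. For $\rho>1$, the choice $L=\lfloor S^{3/4}/\sqrt\rho\rfloor$ gives $\Psi(\rho)$. The proofs are in Appendices~\ref{app:src}--\ref{app:main}.

\textbf{Incoherent sources:}
Call the sources \emph{$\mu$-incoherent} if, for all $m$ and $h$, every row of the matrix with rows $(P_{m,h}(\cdot|x),r_{m,h}(x))$ has leverage score at most $\mu/(SA)$. Then no feature can hide in a few pairs, and audits are unnecessary.

\begin{theorem}\label{thm:inc}
For $\mu\ge5$, the minimax regret over instances with $\mu$-incoherent sources is
\[
\min\Big\{K,\sqrt{K\big(1+\tfrac{SA}{1+\rho}\big)}\Big\},
\]
up to a factor $O^*(\mathrm{poly}(\mu))$. The upper bound is attained in polynomial time.
\end{theorem}

\textbf{Tucker rank $(d,d,d)$:}
Here, in addition to Assumption~\ref{asm}, the $S$ slices $(P_{m,h}(\cdot|s,\cdot),r_{m,h}(s,\cdot))$ span a space of dimension at most $d$, and so do the $A$ slices indexed by actions. State and action features transfer separately. So we replace \eqref{eq:alpha} by the weaker condition
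\begin{equation}\label{eq:mode}
\max_a\Big\|\sum_sz_sq_h(s,a)\Big\|_1\le\alpha\max_a\Big\|\sum_sz_sp_h(s,a)\Big\|_1\qquad\text{for all }z\in\R^S,
\end{equation}
together with the same condition with states and actions exchanged.

\begin{theorem}\label{thm:ddd}
At Tucker rank $(d,d,d)$, a polynomial-time algorithm has expected regret $O^*\big(\sqrt{K(1+S^{3/2}A/\rho)}\big)$. For $\rho\ge S^{3/2}$, the lower bound of Theorem~\ref{thm:lb} holds in this setting as well.
\end{theorem}

\textbf{Comparison with \cite{scy}:}
The summary table of \cite{scy} lists $\alpha_0^2SAK$ source samples for Tucker rank $(d,S,A)$. The underlying theorem has a further factor of at least $p_{\max}^{-2}$, which is of order $S^2$ under its incoherence assumption. Theorem~\ref{thm:inc} removes this factor. Under the $(d,d,d)$ assumptions of \cite{scy}, the proof of Theorem~\ref{thm:ddd} also lowers their $\alpha_0^4(S+A)K$ to $\alpha_0^2(S+A)K$. Appendix~\ref{app:rel} gives the details.

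\subsection{Discussion of Optimality}

Inverting \eqref{eq:psi} gives the number of target episodes needed for average regret $\eps$. Let $\nu=N\eps^2/(\alpha^2SA)$. Up to the hidden factors, this number is
\[
\frac{SA}{\eps^2}\quad(\nu\ll1),\qquad\frac{\sqrt S\,A}{\nu\eps^2}\quad(1\ll\nu\ll\sqrt S),\qquad\frac1{\eps^2}\quad(\nu\gg\sqrt S).
\]
It drops abruptly twice. It falls by a factor $\sqrt S$ when the budget suffices to fit every pair, and by a factor $A$ when it suffices to audit every pair.

The results have three limitations. First, the dependence on $d$, $M$, and $H$ is polynomial but not sharp. Second, Algorithm 2 searches an exponentially large class when $L\ge1$. Theorem~\ref{thm:main} is therefore attained in polynomial time only for $\rho\le1$ and $\rho>S^{3/2}$, and is a statistical guarantee in between. Third, the learner must know an upper bound on $\alpha$.

\section{Conclusion}

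We have determined how target regret depends on the source budget in low-rank MDPs. The answer is governed by the difference in cost between fitting a representation and verifying it. When the budget does not cover verification, it is optimal to leave a few errors for the target phase to repair. Natural next questions are a polynomial-time algorithm for that repair, the sharp dependence on $d$, $M$, and $H$, and the full trade-off at Tucker ranks $(S,S,d)$, $(S,d,A)$, and $(d,d,d)$.

\appendix

\section{Proofs of the Lower Bounds}\label{app:lb}

\subsection{The Instances}

Let $S'=2\lfloor S/2\rfloor$. An instance is specified by a set $U$ of $L$ states, a function $g:\X\to[-\frac12,\frac12]$, and signs $\sigma\in\{\pm1\}^{S'}$ with $\sigma_{2i}=-\sigma_{2i-1}$. All sources are identical.
\begin{itemize}
\item At step 1, the target moves to a uniformly random state of $U$.
\item At step 2, the target moves from $x$ to state 1 with probability $(1+g(x))/2$, and to state 2 otherwise. The sources move from $x$ to state $j\le S'$ with probability $(1+\sigma_jg(x)/\alpha)/S'$.
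\item All other transitions are uniform. In every MDP, the reward is 1 at odd states at step 3 and is 0 otherwise.
\end{itemize}
Every step has rank at most two.

To check \eqref{eq:alpha}, write $t_0=\sum_xz_x$ and $t_1=\sum_xz_xg(x)$. At step 1, both norms equal $|t_0|$. At step 2, the target norm is $\frac12|t_0|+\frac12\max\{|t_0|,|t_1|\}$ and the source norm is $\frac12|t_0|+\frac12\max\{|t_0|,|t_1|/\alpha\}$. At later steps the MDPs coincide. So \eqref{eq:alpha} holds.

The value of a target policy is $\frac12+\frac12\E g(s_2,a_2)$. We will use that the KL divergence from a uniform law to a balanced perturbation of it by factors $1\pm t$ is $-\frac12\log(1-t^2)\le t^2$ for $|t|\le\frac12$.

To \emph{plant actions} with $0<\eps\le\frac12$, draw independent uniform actions $(a_s)_{s\in U}$ and set
\[
g(s,a)=g_0(s,a)+\eps\mathbf 1\{s\in U,\ a=a_s\},
\]
where $g_0$ is fixed and vanishes at states in $U$. Let $Z_s(a)=\frac1K\sum_t\pi_2^t(a|s)$. The regret is then
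\begin{equation}\label{eq:regZ}
\frac{\eps K}{2}\cdot\frac1L\sum_{s\in U}\big(1-Z_s(a_s)\big)\in\Big[0,\frac{\eps K}{2}\Big].
\end{equation}

\begin{lemma}\label{lem:plant}
Fix $U$, $\sigma$, and $g_0$. If $\eps^2(K+N/\alpha^2)\le LA/1024$, then every learner has expected regret at least $\eps K/8$, on average over the planted actions.
\end{lemma}

\begin{proof}
Let $N'=32N/L$. For $s\in U$, define the \emph{$s$-truncated learner} as follows. It copies the original learner until that learner is about to exceed $N'$ step-2 source queries at state $s$. If this happens, it stops querying and plays a fixed policy. In any run, at most $L/32$ states receive more than $N'$ queries. So using the $s$-truncated learner for the term $Z_s(a_s)$ changes $\frac1L\sum_s\E Z_s(a_s)$ by at most $1/32$.

Fix $s$ and the actions planted at other states. Let $\mathbb P_a$ be the law of the truncated learner's full transcript when $a_s=a$. Let $\mathbb P_0$ be its law when nothing is planted at $s$. The target visits $s$ at step 2 an expected $K/L$ times. By the chain rule,
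\[
\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\eps^2}{A}\Big(\frac KL+\frac{N'}{\alpha^2}\Big)\le\frac1{32}.
\]
Since $Z_s(a)\in[0,1]$ and $\sum_aZ_s(a)=1$, Pinsker's and Jensen's inequalities give $\frac1A\sum_a\E_aZ_s(a)\le\frac1A+\frac18$. Hence the original learner has $\frac1L\sum_s\E Z_s(a_s)\le\frac12+\frac18+\frac1{32}<\frac34$. Now apply \eqref{eq:regZ}.
\end{proof}

Call the source with $g\equiv0$ the \emph{null source}.

\begin{lemma}\label{lem:blind}
Let $g_0=0$. Draw $U$ and $\sigma$ independently and uniformly, and plant actions. Suppose $N\eps^2L\le\alpha^2S^{3/2}A/200$. Then answering all queries from the null source changes the joint law of the planted pairs and the source transcript by at most $1/8$ in total variation.
\end{lemma}

\begin{proof}
Let $t=\eps/\alpha$ and $m=\lfloor\sqrt{S'}/(10t^2)\rfloor$. All planted pairs have the same next-state law at step 2. We may therefore read the answers to queries at these pairs from one tape.

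Let $Q$ be the law of the first $m$ tape entries, averaged over $\sigma$, and let $Q_0$ be their uniform law under the null source. For an independent copy $\sigma'$ of $\sigma$, the product $\langle\sigma,\sigma'\rangle$ is twice a sum of $S'/2$ independent signs. Thus
\[
1+\chi^2(Q\|Q_0)=\E\Big(1+\frac{t^2\langle\sigma,\sigma'\rangle}{S'}\Big)^m\le\E\exp\Big(\frac{mt^2\langle\sigma,\sigma'\rangle}{S'}\Big)\le e^{m^2t^4/S'}\le e^{1/100}.
\]
It follows that $\mathrm{TV}(Q,Q_0)\le\frac12\sqrt{e^{1/100}-1}<\frac1{16}$.

Couple the two tapes so that their first $m$ entries agree with probability at least $15/16$. Use the same planted pairs, learner's coins, and other answers in both runs. The transcripts then agree unless these entries differ or the null run reads more than $m$ entries.

The null transcript is independent of the planted pairs, and each pair is planted with probability $L/(SA)$. By Markov's inequality and $S'\ge3S/4$, the null run reads more than $m$ entries with probability at most
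\[
\frac{NL}{SA(m+1)}\le\frac{10NLt^2}{SA\sqrt{S'}}\le\frac1{16}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

\emph{(a) The range $\rho\le\sqrt S$.}
Fix $\sigma$ and a set $U$ of $L=\lfloor S/2\rfloor$ states. Let $g_0=\frac12$ at states outside $U$. Apply Lemma~\ref{lem:plant} with $\eps^2=\min\{\frac14,LA/(1024K(1+\rho))\}$. For every $\rho$, this gives regret $\Omega(\min\{K,\sqrt{KSA/(1+\rho)}\})$. In the stated range, $SA/(1+\rho)\ge\Psi(\rho)/2$.

\emph{(b) The range $\sqrt S\le\rho\le S^{3/2}A$.}
Use the random instance of Lemma~\ref{lem:blind} with $L=\lceil S^{3/4}/\sqrt\rho\rceil\le S$ and
\[
\eps^2=\min\Big\{\frac14,\ \frac{LA}{1024K},\ \frac{S^{3/2}A}{200L\rho K}\Big\}.
\]
A learner whose queries go to the null source is a randomized learner with no source data. Conditioning on $U$ and applying Lemma~\ref{lem:plant} with $N=0$, its expected regret is at least $\eps K/8$.

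The target depends only on the planted pairs. By Lemma~\ref{lem:blind} and \eqref{eq:regZ}, the expected regret with the true source is at least $\eps K/8-\frac18\cdot\eps K/2=\eps K/16$. It remains to note that $\min\{LA,S^{3/2}A/(L\rho)\}\ge\Psi(\rho)/2$. Indeed, $L\le2S^{3/4}/\sqrt\rho$ when $\rho\le S^{3/2}$, and $L=1$ otherwise.

\emph{(c) The range $\rho\ge S^{3/2}A$.}
Build the sources from $g(s,a)=\frac12\mathbf 1\{a\text{ odd}\}$. Build the target from $\pm2\eps g$, with $\eps=1/(4\sqrt K)$ and an unknown sign. Condition \eqref{eq:alpha} still holds because $2\eps\le1$, and the sources do not depend on the sign.

For either sign, the transcript is within total variation $\sqrt{K\eps^2/2}$ of the transcript for $\eps=0$. So the two transcripts are within $1/2$ of each other. Even actions lose $\eps/2$ under one sign, and odd actions lose $\eps/2$ under the other. The two expected regrets therefore sum to at least $\eps K/4$, and one of them is at least $\sqrt K/32$. This holds for every $\rho$. \qed

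\subsection{Proof of Proposition \ref{prop:uniform}}

Use Lemma~\ref{lem:blind} with $L=1$, and let $x^*$ be the planted pair. Up to total variation $1/8$, the map $c$ is independent of $x^*$.

The coordinate of $q_2(x)$ for next state 1 equals $(1+\eps\mathbf 1\{x=x^*\})/4$. So success implies that the indicator of $x^*$ is within $\ell_\infty$ distance $\theta=4\zeta/\eps=1/(3\sqrt{k+1})<\frac14$ of $\mathrm{span}\{\mathbf 1,c_1,\dots,c_k\}$.

Suppose $m$ indicators have this property. Restrict their approximants to the corresponding $m$ coordinates. This gives an $m\times m$ matrix $B$ of rank at most $k+1$ that is entrywise within $\theta$ of the identity. From $(\mathrm{tr}B)^2\le\mathrm{rank}(B)\|B\|_F^2$ we get
\[
\tfrac9{16}m^2\le\tfrac{25}{16}(k+1)m+\tfrac19m^2,
\]
so $m\le4(k+1)$. An independent uniform $x^*$ is among these pairs with probability at most $4(k+1)/(SA)$. \qed

\section{Proof of Proposition \ref{prop:src}}\label{app:src}

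Say that $v$ is \emph{$\tau$-covered} by $v_1,\dots,v_k$ if $\|v-\sum_jc_jv_j\|_2\le\tau$ for some $c$ with $\|c\|_2\le1$.

\begin{lemma}\label{lem:vol}
Let $v_1,\dots,v_k$ lie in a subspace of dimension at most $D$ and have Euclidean norm at most $R$. If none is $\tau$-covered by its predecessors, then $k<k(D,R/\tau)$.
\end{lemma}

\begin{proof}
Work in the subspace and let $\Lambda_i=\tau^2I+\sum_{j\le i}v_jv_j^\top$. For any $v$, put $c_j=v_j^\top\Lambda_i^{-1}v$ and $u=\tau\Lambda_i^{-1}v$. Then $v=\sum_{j\le i}c_jv_j+\tau u$ and $\|c\|_2^2+\|u\|_2^2=v^\top\Lambda_i^{-1}v$. An uncovered vector thus has $v^\top\Lambda_i^{-1}v>1$, and adding it at least doubles the determinant. Hence $2^i\le(1+iR^2/\tau^2)^D$ for all $i\le k$.
\end{proof}

Fix a round of Algorithm 1. Write $p_j=p(x_j)$ and $\Delta(x)=\|p(x)-\tilde p(x)\|_w$. Since $\sum_\omega w(\omega)=k+1\le k_*$, the Cauchy--Schwarz inequality gives
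\begin{equation}\label{eq:l1}
\|v\|_1\le\sqrt{k_*}\,\|v\|_w\qquad\text{for all }v.
\end{equation}
By Hoeffding's inequality, if one repetition lands in an interval with probability at least $3/4$, the median lands there with probability at least $1-e^{-\lambda}$.

\begin{lemma}[Anchors]\label{lem:anch}
With probability at least $1-2k_*ne^{-\lambda}$, we have $\sum_jp_j\le2w$ coordinatewise, and $\|\sum_jc_j(\hat p_j-p_j)\|_w\le\eta$ whenever $\|c\|_2\le1$.
\end{lemma}

\begin{proof}
By Bernstein's inequality, with the stated probability every coordinate of every anchor satisfies $|\hat p_j-p_j|\le\sqrt{2p_j\lambda/m_1}+\lambda/m_1$. This implies $p_j\le2\hat p_j+4\lambda/m_1$, and summing over $j$ gives the first claim. Using that claim and $w\ge1/n$,
\[
\sum_j\|\hat p_j-p_j\|_w^2\le\frac{8n\lambda}{m_1}+\frac{2k_*n^2\lambda^2}{m_1^2}\le\eta^2 .
\]
The second claim follows from the Cauchy--Schwarz inequality.
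\end{proof}

\begin{lemma}[Fit]\label{lem:fit}
Assume the event of Lemma~\ref{lem:anch}. If $p(x)$ is $\tau$-covered by $p_1,\dots,p_k$, then $\Delta(x)\le8\eta$ with probability at least $1-k_*e^{-\lambda}$.
\end{lemma}

\begin{proof}
Write $p=p(x)=\sum_jc_j^\circ p_j+v$ with $\|c^\circ\|_2\le1$ and $\|v\|_2\le\tau$. Then $|v|\le1/n\le w$ coordinatewise, so $p\le3w$. Also $\|v\|_w\le\sqrt n\,\tau\le\eta$. Thus $p^\circ=\sum_jc_j^\circ\hat p_j$ satisfies $\|p-p^\circ\|_w\le2\eta$.

For $\omega\sim p$, the variable $e_i(\omega)/w(\omega)$ has mean $\langle p,e_i\rangle_w$ and second moment at most $3\|e_i\|_w^2=3$. By Chebyshev's inequality and the median bound, $|b_i-\langle p,e_i\rangle_w|\le\eta/\sqrt{k_*}$ for all $i$, with the stated probability.

So $b=\sum_ib_ie_i$ is within $\eta$ of the orthogonal projection of $p$ onto $\mathrm{span}\{\hat p_j\}$. Since $p^\circ$ lies in this span, $\|b-p^\circ\|_w\le3\eta$. By the minimality of $c(x)$, also $\|b-\tilde p(x)\|_w\le3\eta$. The triangle inequality gives $\Delta(x)\le2\eta+3\eta+3\eta$.
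\end{proof}

\begin{lemma}[Audit]\label{lem:audit}
Condition on any outcome of steps 1 and 2. For an audited pair with $\Delta=\Delta(x)$, the median of $T$ is within $\frac12\max\{\Delta,\eta\}^2$ of $\Delta^2$ with probability at least $1-e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $p=p(x)$, $v=p-\tilde p(x)$, $\xi'=\hat p'-p$, and $\xi''=\hat p''-p$. Then
\[
T-\Delta^2=\langle v,\xi'\rangle_w+\langle v,\xi''\rangle_w+\langle\xi',\xi''\rangle_w ,
\]
and the three terms are centered and uncorrelated.

Since $|\tilde p(x)|\le w$, we have $p\le w+|v|$. Since $w\ge1/n$, we have $|v|/w\le\sqrt n\,\Delta$ and $\sum_\omega v^2/w^2\le n\Delta^2$. Each of the first two terms therefore has variance at most
\[
\frac1{m_3}\sum_\omega\frac{pv^2}{w^2}\le\frac{\Delta^2(1+\sqrt n\,\Delta)}{m_3}.
\]
The third has variance $\|\Sigma\|_F^2/m_3^2$, where $\Sigma=W^{-1/2}(\mathrm{diag}(p)-pp^\top)W^{-1/2}$ and $W=\mathrm{diag}(w)$. As $0\preceq\Sigma\preceq\mathrm{diag}(p/w)$,
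\[
\|\Sigma\|_F^2\le\sum_\omega(p/w)^2\le2n(1+\Delta^2).
\]
With $m_3\ge100\sqrt n/\eta^2$ and $\eta\le1$, we obtain
\[
\mathrm{Var}(T)\le\Big(\frac4{100}+\frac4{100^2}\Big)\max\{\Delta,\eta\}^4\le\frac1{16}\max\{\Delta,\eta\}^4 .
\]
Chebyshev's inequality and the median bound finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:src}]
Call $x$ \emph{bad} in a round if $\Delta(x)>15\eta$. If more than $L$ pairs are bad, the audit misses all of them with probability at most $e^{-\lambda}$. Take a union bound over this event and the failure events of the last three lemmas, over all pairs and rounds. The total probability is at most $5k_*^2SAne^{-\lambda}=\delta$. Assume that none occurs.

A covered pair has $\Delta\le8\eta$, so its audit median is at most $96\eta^2$. Hence every new anchor is uncovered by its predecessors. By Lemma~\ref{lem:vol}, fewer than $k_*$ anchors are added, so the algorithm returns.

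A bad pair has audit median above $112\eta^2$. So at most $L$ pairs are bad in the round in which the algorithm returns. Every other pair has $\Delta(x)\le15\eta$, and $\|p(x)-\sum_jc_j(x)p_j\|_w\le16\eta$ by Lemma~\ref{lem:anch}. Now apply \eqref{eq:l1}.

The sample bound follows by adding the three steps over at most $k_*$ rounds. The only optimization is least squares over a Euclidean ball.
\end{proof}

\section{Proof of Proposition \ref{prop:tgt}}\label{app:tgt}

The regret is always at most $HK$, so we may assume $2\zeta\le1$.

\paragraph{The case $L=0$.}
We use \cite[Theorem 3.2]{jin20}. It assumes features in the unit ball of $\R^k$ for which transitions (in total variation) and rewards are within $\zeta'\le1$ of linear, with parameters of norm at most $\sqrt k$. It states that, with probability $1-\delta$, LSVI-UCB has regret
\[
O\big(\sqrt{k^3H^4K}\,\iota+\zeta'kH^2K\sqrt\iota\big),\qquad\iota=\log(2kHK/\delta).
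\]
By Definition~\ref{def:rep}, this applies with $\zeta'=2\zeta$ and parameters $(P_h(\cdot|x_j))_j$ and $(r_h(x_j))_j$. Take $\delta=1/(2K)$.

\paragraph{The case $L\ge1$.}
Write $T_hV=r_h+P_hV$, and note that $\log|\F_h|\le\ell$.

\emph{Approximation.}
Let $V$ take values in $[0,H-h]$. Then $T_hV(x)$ is the inner product of $q_h(x)$ with a vector whose entries are at most $2H$. Let $\theta_j$ be $T_hV(x_j)$ rounded to $G_h$, and overwrite each exceptional pair $x$ by the rounded value of $T_hV(x)$. This gives an element of $\F_h$ within $\gamma$ of $T_hV$ everywhere.

Going backward in $h$, we obtain $f_h^*\in\F_h$ with $\|f_h^*-T_hV_{f_{h+1}^*}\|_\infty\le\gamma$. In particular, $V_{f_1^*}(s_1)\ge V_1^*(s_1)-H\gamma$.

\emph{Concentration.}
Fix $h$, $f_h,f'\in\F_h$, and $f_{h+1}\in\F_{h+1}$. Let $u=u_{f_h,f'}$ and $u_i=u(x_h^i)$, and let
\[
\xi_i=V_{f_{h+1}}(s_{h+1}^i)-P_hV_{f_{h+1}}(x_h^i).
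\]
Let $d_h^i$ be the law of $x_h^i$ given the earlier episodes. Each $\xi_i$ is conditionally centered and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\big(\frac2{H^2}\sum_i(\pm u_i\xi_i-\frac14u_i^2)\big)$ is a supermartingale for either sign. Since $\E e^{-Z}\le e^{-\E Z/2}$ for $Z\in[0,1]$, so is $\exp\big(\frac1{H^2}\sum_i(\frac12\E_{d_h^i}u^2-u_i^2)\big)$.

By Ville's inequality and a union bound, with probability at least $1-1/(2K)$ the following hold for all such choices and all $t$:
\begin{equation}\label{eq:conc}
\Big|\sum_{i<t}u_i\xi_i\Big|\le\frac14\sum_{i<t}u_i^2+\beta,\qquad\sum_{i<t}\E_{d_h^i}u^2\le2\sum_{i<t}u_i^2+4\beta .
\end{equation}
Assume this event. The first inequality shows that $f^*$ is always consistent.

\emph{Errors of consistent functions.}
Let $f$ be the sequence chosen in episode $t$. Pick $f'\in\F_h$ within $\gamma$ of $T_hV_{f_{h+1}}$, and set $u=u_h^t=u_{f_h,f'}$. Pointwise,
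\begin{equation}\label{eq:pt}
u\cdot(f_h-T_hV_{f_{h+1}})\ge u^2+\gamma|u|,\qquad f_h-T_hV_{f_{h+1}}\le|u|+3\gamma .
\end{equation}
Sum the first inequality over past episodes and apply \eqref{eq:cons} and \eqref{eq:conc}. The terms in $\gamma$ cancel, leaving $\sum_{i<t}u_i^2\le\frac12\sum_{i<t}u_i^2+2\beta$. Therefore
\begin{equation}\label{eq:insample}
\sum_{i<t}\E_{d_h^i}(u_h^t)^2\le12\beta .
\end{equation}
The policy $\pi^t$ is greedy for $f$, so $V_{f_1}(s_1)-V_1^{\pi^t}(s_1)=\sum_h\E_{d_h^t}[f_h-T_hV_{f_{h+1}}]$. By optimism and \eqref{eq:pt}, the total regret is at most
\[
4H\gamma K+\sum_h\sum_t\E_{d_h^t}|u_h^t| .
\]

\emph{Coverage.}
Fix $h$. There is a measure $\nu$ on $\X$ of mass at most $DA$ with $d_h^t\le\nu$ for all $t$. For $h=1$, take $\nu(s,a)=\mathbf 1\{s=s_1\}$. For $h>1$, choose a basis of maximum volume among the rows of $P_{h-1}$. By Cramer's rule, every row is a combination of these at most $D$ rows with coefficients in $[-1,1]$. So we may take $\nu(s,a)$ to be their sum at $s$.

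Let $W_t=\sum_{i<t}d_h^i$, and discard pairs with $\nu(x)=0$. For each $x$, the episodes with $W_t(x)<\nu(x)$ have $\sum_td_h^t(x)\le2\nu(x)$. Such terms contribute at most $2HDA$ in total.

For the other episodes, $d_h^t(x)\le\nu(x)\le W_t(x)$. Using $z\le2\log(1+z)$ on $[0,1]$ and $W_{K+1}\le K\nu$, the sum over these episodes satisfies
\[
\sum_t\frac{d_h^t(x)^2}{W_t(x)}\le2\nu(x)\sum_t\log\frac{W_{t+1}(x)}{W_t(x)}\le2\nu(x)\log K .
\]
By \eqref{eq:insample} and the Cauchy--Schwarz inequality,
\[
\sum_t\E_{d_h^t}|u_h^t|\le2HDA+\sqrt{24\beta DAK\log K}.
\]
If $K\ge A$, then $A\le\sqrt{LAK}$, and the claim follows from the definitions of $\beta$ and $\gamma$. If $K<A$, the regret is at most $HK\le H\sqrt{LAK}$. \qed

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:inc}, and \ref{thm:ddd}}\label{app:main}

Throughout, we may discard source samples so that $\rho=O(S^{3/2}A)$. We may also assume that the claimed bound is below $HK$, which any algorithm achieves. In particular, the accuracies $\eta$ chosen below are at most one, since otherwise $\alpha\eta K>K$. They are also at least $N^{-1/2}$, so $\log(1/\eta)$ is absorbed in $O^*(\cdot)$.

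\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho\le1$, ignore the sources and run optimistic Q-learning. Its regret is $O^*(\sqrt{SAK})$ \cite[Theorem 1]{jin18}.

If $\rho>1$, let $L=\lfloor S^{3/4}/\sqrt\rho\rfloor$. Run Algorithm 1 at each step with $\delta=1/(2HK)$. By Proposition~\ref{prop:src}, the budget $N$ permits
\[
\eta^2=O^*\Big(\frac{SA}{N}\Big(1+\frac{\sqrt S}{L+1}\Big)\Big).
\]
Apply \eqref{eq:alpha} to $z=\mathbf 1_x-\sum_jc_j(x)\mathbf 1_{x_j}$. With probability at least $1-1/(2K)$, the output is a $(\zeta,L)$-representation with $\zeta=16\sqrt{k_*}\,\alpha\eta$. Proposition~\ref{prop:tgt} then gives \eqref{eq:trade}.

If $\rho\le S^{3/2}$, both terms of \eqref{eq:trade} that involve $L$ are at most $S^{3/4}A/\sqrt\rho$, and $\Psi(\rho)=\max\{SA/\rho,S^{3/4}A/\sqrt\rho\}$. If $\rho>S^{3/2}$, then $L=0$ and $\Psi(\rho)=\max\{1,S^{3/2}A/\rho\}$. In both cases \eqref{eq:trade} is $O^*(\Psi(\rho))$.
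\end{proof}

For the other two theorems, we extract features from an estimated model.

\begin{lemma}\label{lem:off}
Let $v_1,\dots,v_J\in\R^{n'}$ span a space of dimension at most $D$ and have Euclidean norm at most $R$. Let $\|\cdot\|$ be the maximum of the $\ell_1$ norms over the blocks of a partition of the coordinates. Let $k=k(D,R\sqrt{n'}/\eta)$.

Given estimates with $\|\tilde v_i-v_i\|\le\eta$, one can find in polynomial time fewer than $k$ indices $i_j$ and coefficients $\|c(i)\|_2\le1$ such that $\|v_i-\sum_jc_j(i)v_{i_j}\|\le5\sqrt k\,\eta$ for all $i$.
\end{lemma}

\begin{proof}
While some $i$ has $\min_{\|c\|_2\le1}\|\tilde v_i-\sum_jc_j\tilde v_{i_j}\|>(2+\sqrt k)\eta$, add it to the list. Each check is a convex program. With at most $k$ listed indices, passing between true and estimated vectors changes a residual by at most $(1+\sqrt k)\eta$. So an added vector is not $(\eta/\sqrt{n'})$-covered by its predecessors, and Lemma~\ref{lem:vol} bounds the length of the list. At termination, the true residuals are at most $(3+2\sqrt k)\eta$.
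\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
For the lower bound, use parts (a) and (c) of the proof of Theorem~\ref{thm:lb}, which hold for every $\rho$. In those sources, each row is a convex combination of at most two rows that each occur at least $SA/5$ times. The leverage score of a row is the least $\|z\|_2^2$ over its representations as a combination $z$ of all rows. Hence all leverage scores are at most $5/(SA)$.

For the upper bound, use Q-learning if $\rho\le1$. Otherwise, fix $m$ and $h$ and draw $k_0=\lceil8\mu\log(2dMHK)\rceil$ anchors independently and uniformly. Write the rows as vectors $v_x$, in coordinates where $\sum_xv_xv_x^\top=I$. Then $\|v_x\|_2^2\le\mu/(SA)$.

By the matrix Chernoff bound \cite{tropp}, the anchors' Gram matrix $\Lambda$ satisfies $\Lambda\succeq\frac{k_0}{2SA}I$, except with probability $de^{-k_0/(8\mu)}\le1/(2MHK)$. On this event, $v_x^\top\Lambda^{-1}v_x\le2\mu/k_0\le1$ for all $x$. So every row is an exact combination of the anchors, with coefficients of norm at most one.

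Run steps 1 and 2 of Algorithm 1 on source $m$ alone, with these anchors, $k_*=k_0+1$, and $\delta=1/(2MHK)$. By Lemma~\ref{lem:fit} and \eqref{eq:l1}, every outcome law of this source is estimated to $\ell_1$ error $8\sqrt{k_*}\,\eta$. Doing so for all sources estimates every $p_h(x)$ to error $O^*(\mathrm{poly}(\mu)\sqrt{SA/N})$.

Lemma~\ref{lem:off} and \eqref{eq:alpha} now give a $(\zeta,0)$-representation with $\zeta=O^*(\mathrm{poly}(\mu)\,\alpha\sqrt{SA/N})$. Proposition~\ref{prop:tgt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ddd}]
Run Algorithm 1 with $L=0$ and $\delta=1/(2HK)$. It estimates every $p_h(s,a)$ to $\ell_1$ error $O^*(\sqrt{S^{3/2}A/N})$. Apply Lemma~\ref{lem:off} once to the slices $p_h(s,\cdot)$ and once to the slices $p_h(\cdot,a)$.

By \eqref{eq:mode}, we obtain anchor states $s_i$, anchor actions $a_j$, and coefficient vectors $f(s),g(a)$ in the unit ball of $\R^k$, where $k=O^*(1)$. For all $(s,a)$, they satisfy
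\[
\Big\|q_h(s,a)-\sum_if_i(s)q_h(s_i,a)\Big\|_1\le\zeta',\qquad\Big\|q_h(s,a)-\sum_jg_j(a)q_h(s,a_j)\Big\|_1\le\zeta',
\]
with $\zeta'=O^*(\alpha\sqrt{S^{3/2}A/N})$. Substituting the second relation into the first gives
\[
\Big\|q_h(s,a)-\sum_{i,j}f_i(s)g_j(a)\,q_h(s_i,a_j)\Big\|_1\le(1+\sqrt k)\,\zeta' .
\]
The two errors add, so only one factor of $\alpha$ appears. Thus $f\otimes g$ is a $((1+\sqrt k)\zeta',0)$-representation of dimension $k^2$, and Proposition~\ref{prop:tgt} gives the upper bound.

For $\rho\ge S^{3/2}$, the proof of Theorem~\ref{thm:lb} uses only functions $g$ that are a product of a function of the state and a function of the action. Those instances have Tucker rank at most $(2,2,2)$. They satisfy \eqref{eq:mode} and its counterpart for actions, because both follow from \eqref{eq:alpha}.
\end{proof}

\section{Relation to the Assumptions of \cite{scy}}\label{app:rel}

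In this appendix, $\mu$ and $\kappa$ are the incoherence and condition number used in \cite{scy}.

Fix a step and a mode. Let $\Phi$ and $\Phi_m$ be orthonormal latent factors of the target and of source $m$. In \cite{scy}, they can be chosen so that $\Phi=\sum_m\Phi_mB_m$, with all entries of $B_m$ at most $\alpha_0$ in absolute value.

Let $\|z\|_0$ be the left side of \eqref{eq:alpha} or \eqref{eq:mode}, and let $\|z\|_{(m)}$ be the same expression for source $m$ alone. Let $J$ be the size of the mode, namely $SA$, $S$, or $A$. The value $\|z\|_0$ depends only on the projection of $z$ onto the range of $\Phi$, so $\|z\|_0\le\sqrt J\,\|\Phi^\top z\|_2$. Since $\|B_m\|_{\mathrm{op}}\le d\sqrt M\alpha_0$,
\begin{equation}\label{eq:rel}
\|z\|_0\le d\sqrt M\,\alpha_0\sum_m\sqrt J\,\|\Phi_m^\top z\|_2 .
\end{equation}

\paragraph{Tucker rank $(d,S,A)$.}
Here \cite{scy} assume that each $S\times S$ matrix $P_{m,h}(\cdot|\cdot,a)$ has rank $d$, incoherence $\mu$, and condition number $\kappa$. Its largest entry $p$ and top singular value $\sigma_1$ satisfy $p\le\sigma_1d\mu/S$ and $1\le\sigma_1^2\le pS$. Hence $p_{\max}\le(d\mu)^2/S$.

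These matrices share one row space, and their nonzero singular values are at least $1/\kappa$. So the stacked kernel has smallest nonzero singular value at least $\sqrt A/\kappa$. Its rows have squared norm at most $p_{\max}$. Its leverage scores are therefore at most $(d\mu\kappa)^2/(SA)$, and Theorem~\ref{thm:inc} applies.

By incoherence, vectors $v$ in the row space satisfy $\|v\|_1\ge\sqrt{S/(d\mu)}\,\|v\|_2$. Thus $\sqrt{SA}\,\|\Phi_m^\top z\|_2\le2\kappa\sqrt{d\mu}\,\|z\|_{(m)}$. With \eqref{eq:rel}, this gives $\alpha\le\mathrm{poly}(d,M,\mu,\kappa)\,\alpha_0$.

\paragraph{Tucker rank $(d,d,d)$.}
These instances satisfy Assumption~\ref{asm} with $d+1$ in place of $d$. In \cite{scy}, each $Q^*_{m,h}$ has rank $d$, incoherence $\mu$, condition number $\kappa$, and an entry at least a constant $C$. So its least nonzero singular value is at least $C\sqrt{SA}/(d\mu\kappa)$. For the state mode,
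\[
\frac{C\sqrt S}{d\mu\kappa}\|\Phi_m^\top z\|_2\le\|(Q^*_{m,h})^\top z\|_\infty\le2H\|z\|_{(m)},
\]
and the action mode is symmetric. By \eqref{eq:rel}, $\alpha\le\mathrm{poly}(d,M,H,\mu,\kappa)\,\alpha_0$. So Theorem~\ref{thm:ddd} rules out a lower bound of order $\alpha_0^4$.

The same inequalities give $\|z\|_0\le\mathrm{poly}(d,M,\mu,\kappa)\,\alpha_0\max_m\|(Q^*_{m,h})^\top z\|_\infty$. In the proof of Theorem~\ref{thm:ddd}, we may therefore apply Lemma~\ref{lem:off} to the rows, and then the columns, of the concatenated matrices $Q^*_{m,h}$, in the $\ell_\infty$ norm. Under the assumptions of \cite{scy}, LR-EVI estimates these matrices to entrywise error $\eta$ from $\tilde O(\mathrm{poly}(d,H,\mu,\kappa)(S+A)/\eta^2)$ samples per source \cite[Theorem 9]{lrevi}. For $\alpha_0\ge1$, taking $\eta=1/(2\alpha_0\sqrt K)$ gives regret of order $\sqrt K$ from order $\alpha_0^2(S+A)K$ source samples.

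\end{document}
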